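# Apprenticeship Learning in Nearly Linear Time for Sparse MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An apprentice must match or beat an expert in a Markov decision process whose reward is an unknown convex combination of $k$ known functions. Syed, Bowling & Schapire (2008) showed that one linear program yields a stationary policy with the best possible worst-case margin over the expert. We obtain the same guarantee in time $\tilde O(kN+k^{O(1)})$, where $N$ is the number of nonzero transition probabilities. The hidden factor is polynomial in the effective horizon and polylogarithmic in the problem size and the inverse accuracy. When the discount is fixed, transitions are sparse, and the number of state-action pairs exceeds a fixed power of $k$, this is nearly the time needed to read the rewards, and we prove that it is optimal up to logarithmic factors. In that regime it improves the best high-accuracy bound we know of by a factor of $k$.

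## 1. Introduction

Apprenticeship learning (Abbeel & Ng, 2004) asks for a policy that performs as well as an expert's when the reward is known only to be a combination of $k$ basis rewards. Syed & Schapire (2008) sharpened the goal: the apprentice should beat the expert by the largest margin $v^*$ that can be guaranteed for every convex combination. The LPAL algorithm of Syed, Bowling & Schapire (2008, Theorem 5) attains this margin, up to $O(\epsilon)$, with a stationary policy. Its cost is that of solving one linear program.

Three kinds of method now apply to this program. Stochastic first-order methods (Jin & Sidford, 2020; Kamoutsi et al., 2021) have cheap iterations, but their cost is polynomial in $1/\epsilon$. General interior point methods depend only logarithmically on $1/\epsilon$, but their bounds are at least quadratic in the number of states (van den Brand et al., 2021). This includes solvers that run in matrix multiplication time (Cohen et al., 2019; arXiv:2612.24403). Cutting-plane methods (Lee et al., 2015) search over the $k$ reward weights, as Gladin et al. (2022) do for constrained MDPs. They take about $k$ iterations, and each iteration reads all $k$ reward tables.

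Our main contribution is an algorithm, NLAL (Nearly Linear Apprenticeship Learning), that removes this quadratic cost in $k$. For a fixed discount factor, and omitting logarithms, the high-accuracy bounds compare as follows.

| Method | Time |
|---|---|
| LPAL, as analyzed in 2008 | $(\lvert\mathcal S\rvert\lvert\mathcal A\rvert+k)^{3.5}$ |
| Interior point | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert(\lvert\mathcal S\rvert+k)+(\lvert\mathcal S\rvert+k)^{2.5}$ |
| Cutting plane | $kN+k^2\lvert\mathcal S\rvert\lvert\mathcal A\rvert+k^3$ |
| **NLAL (Theorem 4)** | $kN+k^{O(1)}$ |
| Lower bound (Theorem 5) | $k\lvert\mathcal S\rvert\lvert\mathcal A\rvert$ |

The algorithm rests on our second contribution, a convex smoothing of an MDP's optimal value. Its gradient is multiplicatively stable even when the rewards are known to very different precisions. We make no assumption on mixing, coverage or the initial distribution.

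The closest earlier work solves tall dense linear programs in nearly linear time (van den Brand et al., 2020; 2021), and extends this to products of constant-dimensional convex sets (Liu et al., 2025). Those results need few coupling constraints, whereas LPAL has one for every state. From them we borrow the tracking of slowly changing vectors by sketches with verified outputs. Other borrowed ideas are credited where they are used.

## 2. Preliminaries

We are given states $\mathcal S$, actions $\mathcal A$, an initial distribution $\alpha$, a discount $\gamma$, transition probabilities $\theta$ with $N$ nonzero entries, and basis rewards $R^1,\dots,R^k$ with entries in $[-1,1]$. We assume $k,|\mathcal A|\ge2$ and write $H=1/(1-\gamma)$. Let $V^i(\pi)$ be the expected discounted return of $\pi$ under $R^i$. The true value is $V=\sum_iw_i^*V^i$ for an unknown $w^*$ in the probability simplex $\Delta\subset\mathbb R^k$.

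### 2.1. The Maximin Goal

The expert $\pi^E$ is described by estimates $\widehat V^{i,E}\in[-H,H]$. They are *$\epsilon$-good* if $|\widehat V^{i,E}-V^i(\pi^E)|\le\epsilon$ for all $i$. Define
$$v^*=\max_\pi\min_i\,[V^i(\pi)-V^i(\pi^E)],\qquad B^*=\max_\pi\min_i\,[V^i(\pi)-\widehat V^{i,E}].$$
We seek a stationary policy $\pi^A$ with
$$\min_i\,[V^i(\pi^A)-\widehat V^{i,E}]\ge B^*-\epsilon.\tag{1}$$
For $\epsilon$-good estimates we have $B^*\ge v^*-\epsilon$, so (1) gives $V(\pi^A)\ge V(\pi^E)+v^*-3\epsilon$.

### 2.2. Layered Problems

A *layered problem* has $D$ layers of states, with two actions at each state. An episode visits one state in each layer, in order, and rewards are undiscounted. We index the $n$ state-action pairs by $j$, and let $m$ be $n$ plus the number of nonzero transition probabilities.

The *flow* of a policy is the vector $x$ in which $x_j$ is the probability of using pair $j$. Flows form a polytope, which does not grow if policies may depend on history. Normalizing a flow at each state gives a policy with that flow (Puterman, 1994). The basis rewards form an $n\times k$ matrix $R$, and the goal is to maximize $\min_i(R^\top x)_i$.

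**Lemma 1.** *Let $T=\lceil H\ln(8H/\epsilon)\rceil$, $D=T\lceil\log_2|\mathcal A|\rceil$ and $\epsilon_0=\epsilon/(32D)$. In time $O(kTN)$, finding a policy satisfying (1) reduces to solving, within $4\epsilon_0$, a layered problem with $m=O(TN)$ and $|R_{ji}|\le1/(2D)$.*

*Proof.* Replace $R^i$ by $R^i-(1-\gamma)\widehat V^{i,E}$. The new rewards are bounded by 2, and their values are $V^i-\widehat V^{i,E}$. Unroll $T$ steps, multiplying the rewards of step $t$ by $\gamma^t/(4D)$. Replace each choice of action by a complete binary tree, duplicating actions as needed and paying the reward at the last choice. In the original units, truncation lowers the optimum by at most $2H\gamma^T$.

A layered policy gives a $T$-step policy. Let $\bar x$ be its discounted occupancy over those steps, and let $\pi^A$ normalize $\bar x$ at each state. The vector $\bar x$ satisfies the Bellman flow equations with $\alpha$ replaced by $\alpha-\gamma^T\mu$, where $\mu$ is the state distribution at time $T$. Since $(I-\gamma\theta_{\pi^A}^\top)^{-1}$ has $\ell_1$ operator norm $H$, the occupancy measure of $\pi^A$ is within $H\gamma^T$ of $\bar x$ in $\ell_1$. The total loss is at most $4H\gamma^T+16D\epsilon_0\le\epsilon$. □

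### 2.3. Conventions

We work from now on with a layered problem satisfying $|R_{ji}|\le1/D$. Time counts real arithmetic operations and random draws. Vector inequalities are entrywise.

Let $L=\lceil C\ln(mk/\epsilon_0)\rceil$. The constant $C$ is large enough that $e^L$ exceeds each fixed polynomial in $m,k,L,1/\epsilon_0$ arising below. The notation $\tilde O$ hides polynomials in $D$ and $L$. "With high probability" (w.h.p.) means with failure probability at most $(kDL)^{-a}$, for a constant $a$ of our choice. We set
$$W=8DL,\quad \eta=\frac1{12DW},\quad \kappa=\frac{\eta}{256L},\quad \delta=\frac{\kappa}{20D},$$
$$g=\frac{4DW}{\delta},\quad \zeta=e^{-3L},\quad \Phi=8\Big(8+\frac{96DL}{\eta\kappa}\Big).$$

## 3. Dual Methods

For a reward vector $r$, let $f(r)=\max_x x\cdot r$, where $x$ ranges over flows. By the minimax theorem, the optimum of the layered problem is $f^*=\min_{w\in\Delta}f(Rw)$. Write
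$$K_\tau=\{w\in\Delta:f(Rw)\le\tau\}.$$
Given $Rw$, backward induction evaluates $f$ in time $O(m)$. Forming $Rw$ costs $nk$, and this is the expense we must avoid.

We will work with advantages in place of rewards. Fix a policy $\pi$ with flow $p$. Let $\Gamma^+_{ji}$ be the probability of using pair $i$ when we start with pair $j$ and then follow $\pi$. Let $\Gamma^-_{ji}$ be that probability when we follow $\pi$ from the state of $j$. With $\Gamma=\Gamma^+-\Gamma^-$, we have $(\Gamma r)_{sa}=Q^\pi_{sa}-V^\pi_s$. We call $\Gamma R$ the *advantage matrix* of $\pi$. Its entries lie in $[-2,2]$. Multiplying a vector by $\Gamma^\pm$ or their transposes takes time $O(m)$.

Replacing $r$ by $\Gamma r$ lowers the expected reward of every continuation from $s$ by the same amount $V_s^\pi$. It therefore changes no policy's advantages and no comparison between actions (Ng et al., 1999). In particular, every flow $x$ satisfies the performance difference identity (Kakade & Langford, 2002)
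$$x\cdot\Gamma r=(x-p)\cdot r.\tag{2}$$
Graur et al. (2026) use this replacement to refine solutions of MDPs with a single reward.

**Lemma 2.** *We have $p^\top\Gamma^\pm\le Dp^\top$ and $\sum_jp_j|(\Gamma r)_j|\le2D\,(f(r)-p\cdot r)$.*

*Proof.* The sum of $p_j\Gamma^\pm_{ji}$ over the pairs $j$ of one layer is either $p_i$ or $0$. This gives the first claim.

Advantages have mean zero under $p$, so their weighted absolute sum is twice the weighted sum of their positive parts. A positive part at $s$ is at most $V^*_s-V^\pi_s$, where $V^*$ is the optimal value. Averaging this quantity over one layer gives the gain from switching to an optimal policy at that layer. That gain is at most $f(r)-p\cdot r$. □

## 4. Main Theoretical Tools

### 4.1. A Stable Smoothing

Our algorithm will know each reward $r_j$ only to within a small fraction of a *tolerance* $z_j$. We need a version of $f$ whose maximizer barely notices such errors.

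Give the agent a *level* $\beta$, initially 2. At each layer it sees two fresh independent noises $\xi_0,\xi_1$. Each takes values in $g^{-1}\mathbb Z\cap[-1/D,1/D]$, with probability proportional to $e^{-W|\xi|}$. If the agent takes action $a$, forming pair $j$, its level changes to $\beta+\xi_a$. It then earns $r_j+\beta z_j$ at the new level. Levels stay in $[1,3]$.

The *trace* of a possibly randomized controller is the pair $(p,b)$, where $p$ is its flow and $b_j=E[\beta\,\mathbf 1\{j\text{ is used}\}]$. Traces form a convex set, and $p\le b\le3p$. For $z\ge0$ define
$$F(r,z)=\max_{(p,b)}\;p\cdot r+b\cdot z.$$
Then $F$ is jointly convex, and $F(r,z)\ge F(r,0)=f(r)$.

The maximum is attained by the *greedy* controller. It maximizes $Q_{sa}(\beta+\xi_a)$, breaking ties toward action 0, where
$$Q_j(\beta)=r_j+\beta z_j+\sum_{s'}\theta_{js'}\,E\max_{a}Q_{s'a}(\beta+\xi_a).$$
There are $O(g)$ reachable levels, so a backward and a forward pass compute the greedy trace in time $\tilde O(m)$.

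**Theorem 1.** *Let $t\in g^{-1}\mathbb Z$ with $0<t\le3\eta$. Suppose $|\tilde r-r|+3|\tilde z-z|\le tz$. Then the greedy traces $(p,b)$ for $(r,z)$ and $(\tilde p,\tilde b)$ for $(\tilde r,\tilde z)$ satisfy*
$$p_j\le e^{2DWt}\tilde p_j+\zeta,\qquad b_j\le e^{2DWt}\tilde b_j+\zeta.$$
*The same inequalities hold with the two traces exchanged.*

The proof shifts the noise, as in the analyses of perturbed leaders (Kalai & Vempala, 2005) and noisy maxima (Dwork & Roth, 2014). Here the noise scales the whole future bonus. This lets one shift absorb errors of every size.

*Proof.* For $\beta\in[1,3]$ we have $r+(\beta-t)z\le\tilde r+\beta\tilde z\le r+(\beta+t)z$. Backward induction gives, at every reachable level,
$$Q_j(\beta-t)\le\tilde Q_j(\beta)\le Q_j(\beta+t).\tag{3}$$
Call a sequence of $2D$ noises *good* if all have magnitude at most $1/(2D)$. The other sequences have total probability at most $2D(2g+1)e^{-4L}\le\zeta/3$.

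Fix a path of states and actions, and a good sequence under which the first greedy controller chooses the actions of this path. In layer 1, add $t$ to the chosen action's noise and subtract $t$ from the other. In every later layer, keep the chosen action's noise and subtract $2t$ from the other.

Along the path, the level offered by the chosen action has now risen by $t$, and the level offered by the other action has fallen by $t$. By (3), the second greedy controller chooses the same actions.

For a fixed path this map is injective. It stays in the support of the noise, and it lowers a sequence's probability by a factor of at most $e^{2DWt}$. The transition probabilities along the path are unchanged, and its levels only increase. Summing over paths through $j$ proves both inequalities. Inequality (3) gives the same argument with the controllers exchanged. □

### 4.2. Sampling Facts

We use the following published results.

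**Fact 1** (Cohen & Peng, 2015). Given an $n\times k$ matrix $X$, in time $\tilde O(nk+k^{O(1)})$ one can compute the following, w.h.p.:

- weights $\ell_j$ with sum $O(k)$ such that $|X_jw|\le\ell_j\|Xw\|_1$ for all $j,w$;
- a matrix $\tilde X$ with $\tilde O(k^{O(1)})$ rows such that $\|Xw\|_1\le\|\tilde Xw\|_1\le2\|Xw\|_1$ for all $w$.

For a log-concave density $\nu$ on $\Delta$, write $\|\phi\|_\nu=(E_\nu\phi^2)^{1/2}$. Every affine function on $\Delta$ is linear.

**Fact 2** (Carbery & Wright, 2001). There is an absolute $c_0\in(0,1]$ such that $\nu(|\phi|<c_0\|\phi\|_\nu)\le1/10$ for every linear $\phi$.

**Fact 3** (Lovász & Vempala, 2007). If $y$ is within distance $0.01$ of the mean of $\nu$, in coordinates where the covariance is the identity, then every halfspace containing $y$ has measure at least $1/e-0.01>1/3$.

Moreover, suppose $\nu\propto e^{-\Psi}$ on a polytope in $\Delta$ containing a ball of radius $e^{-O(L)}$. Suppose $\Psi$ is convex, piecewise linear and bounded by $e^{O(L)}$, and both have descriptions of size $\tilde O(k^{O(1)})$. Then $\nu$ can be sampled within total variation $e^{-L}$ in time $\tilde O(k^{O(1)})$.

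We treat these samples as exact and charge the difference to the failure probability.

## 5. SEARCH Algorithm

Write $\|r\|_z=\sum_j|r_j|/z_j$. The subroutine SEARCH receives tolerances $z\in[e^{-L},1]^n$, a target $\tau$ with $|\tau|\le3D+1$, a point $u_0\in\Delta$, and a policy with advantage matrix $A$. We assume that
$$\|Aw\|_z\le\Phi n\qquad\text{for all }w\in K_\tau\cup\{u_0\}.\tag{4}$$
It must return either a point $u\in\Delta$ with $F(Ru,z)\le\tau$, or a trace $(p,b)$ with
$$\tau-p\cdot Rw\le(1+\kappa)\,b\cdot z\qquad\text{for all }w\in K_\tau.\tag{5}$$

Apply Fact 1 to $X=\operatorname{diag}(z)^{-1}A$, and set $P=\{w\in\Delta:\|\tilde Xw\|_1\le3\Phi n\}$. This polytope contains $K_\tau$ and $u_0+e^{-2L}(\Delta-u_0)$. On it, $\|Aw\|_z\le3\Phi n$.

Call the $\lfloor n/k\rfloor$ pairs of largest weight $\ell_j$ *heavy*, and the rest *light*. For some $M=O(k^2\Phi)$ with $M\ge1$,
$$|A_jw|\le Mz_j\qquad\text{for all light }j\text{ and all }w\in P.\tag{6}$$

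### 5.1. Tracking the Rewards

SEARCH keeps a point $u\in P$. It tries short steps $u'=(1-1/k)u+y/k$ with $y\in P$, and accepts some of them.

**Lemma 3.** *Over $O(kL)$ adaptively chosen trials, we can w.h.p. compute for each trial a vector $\tilde r$ with $|\tilde r-Au'|\le z/g$. The total time is $\tilde O(nk+k^2)$.*

*Proof.* Let $Y=gLX$. Suppose first that $\|Yv\|_1\le s$ for an integer $s$, and that we want the entries of $Yv$ of magnitude at least 1. We use the sketch of Cormode & Muthukrishnan (2005). In advance, hash the rows of $Y$ into $16s$ buckets and store the bucket sums. Do this $O(L)$ times independently.

By Markov's inequality, the bucket of $j$ estimates $(Yv)_j$ within $1/4$ with probability at least $3/4$. So w.h.p. all median estimates are that accurate. At most $2s$ medians then have magnitude at least $3/4$. Compute these entries exactly, and keep those of magnitude at least 1. A query takes time $O(L(n+sk))$.

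The correct answer does not depend on the hash functions. We may therefore take a union bound over the queries of a run that receives correct answers. The real run agrees with that run until its first error, so adaptivity is harmless.

Now write $u'-u_0$ as a sum of at most $L$ vectors: the trial step, and the displacements over dyadic blocks of accepted steps. Query each block once, when it is completed, and compute $Au_0$ exactly. The dropped entries change $(Au')_j$ by at most $L\cdot z_j/(gL)$.

A block of $2^l$ steps has $\|Xv\|_1\le6\Phi n2^l/k$, so its query costs $\tilde O(n2^l+k)$. There are $O(kL/2^l)$ such blocks. Summing over $l$, and adding the trial steps and preprocessing, proves the bound. □

### 5.2. Testing a Step

Let $(p,b)$ be the greedy trace for $(\tilde r,z)$. Put $c=b\cdot z\ge e^{-L}$. With $\Gamma$ now belonging to the policy obtained from $p$, define
$$G(w)=\tau-p\cdot Rw,\qquad U(w)=\sum_jp_j|(\Gamma Rw)_j|.$$
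The function $U$ bounds the effect of multiplicative errors in $p$. By Lemma 2,
$$0\le U(w)\le2D\,G(w)\qquad\text{on }K_\tau.\tag{7}$$

We cannot afford to compute $G$ and $U$ exactly. Given a log-concave density $\nu$ on $P$, call $w\in P$ *typical* if $|\phi(w)|\le\Omega\|\phi\|_\nu$ for every linear $\phi$. Here $\Omega$ is a sufficiently large polynomial in $k,D,L$. A sample from $\nu$ is typical w.h.p., because
$$\sup_\phi\phi(w)^2/\|\phi\|_\nu^2=w^\top(E_\nu ww^\top)^{-1}w$$
has expectation $k$.

**Lemma 4.** *Let $y$ be typical. In time $\tilde O(m+k^{O(1)})$ we can compute linear functions $\hat G,\phi,\chi$ and a number $E\ge0$, with all coefficients bounded by $e^{O(L)}$, such that w.h.p., for every typical $w$:*

*(a) $|\hat G(w)-G(w)|\le\delta c$;*

*(b) $\phi(w)\le U(w)+c+E$, and $\phi(y)\ge U(y)-c-E$;*

*(c) $|\chi(w)|\le U(w)+c$, and $\nu(|\chi|\ge2E)\ge9/10$.*

The proof is in the Appendix.

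### 5.3. The Search

Algorithm 1 proposes directions as in the random-walk cutting-plane method of Bertsimas & Vempala (2004), with exponential penalties in place of cuts.

> **Algorithm 1: SEARCH**
>
> 1. Set $u=u_0$ and $\Psi=0$. Let $T_0=C'kL$ for a large constant $C'$.
> 2. Let $\nu\propto e^{-\Psi}$ on $P$. Let $y$ be the average of $\tilde O(k^{O(1)})$ samples from $\nu$.
> 3. For $u'=(1-1/k)u+y/k$, compute $\tilde r$, its greedy trace $(p,b)$, and the estimates of Lemma 4.
> 4. If $\hat G(y)\ge\delta(\phi(y)+E)+(1+5\delta)c$, *accept*: set $u=u'$.
> 5. Otherwise *reject*: store $(p,b)$, and add $\max\{\psi,0\}$ to $\Psi$, where
> $$\psi(w)=\frac{-\hat G(w)+\delta(\phi(w)+|\chi(w)|-E)+(1+6\delta)c}{\delta c}.$$
> 6. After $3kL$ acceptances, **return** $u$.
> 7. After $T_0$ rejections, find a distribution $\lambda$ on them with $\sum_t\lambda_t\psi_t\ge-1$ on $P$. **Return** the mixture of stored traces with weights proportional to $\lambda_t/c_t$.
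> 8. If neither count has been reached, go to Step 2.

**Theorem 2.** *Under (4), SEARCH returns a correct answer w.h.p., in time $\tilde O(km+k^{O(1)})$.*

*Proof.* In isotropic coordinates, the average of $q$ samples has expected squared distance at most $k/q$ from the mean. So w.h.p. each $y$ satisfies the condition of Fact 3, and is therefore typical. Assume that this and all the estimates succeed.

*Acceptances.* Parts (a) and (b) of Lemma 4 give $G(y)\ge\delta U(y)+(1+3\delta)c$. Let $(p',b')$ be the greedy trace for $(Ru',z)$, which is also the greedy trace for $(Au',z)$. Theorem 1 with $t=1/g$ gives $|p'_j-p_j|\le\delta p_j+\zeta$ and $b'\cdot z\le(1+\delta)c+n\zeta$. By (2),
$$(p'-p)\cdot Ry=(p'-p)\cdot\Gamma Ry\le\delta U(y)+2n\zeta.$$
Hence $p'\cdot Ry+b'\cdot z\le\tau-2\delta c+3n\zeta\le\tau-\delta e^{-L}$. Since $p'\cdot Ru+b'\cdot z\le F(Ru,z)$, we obtain
$$F(Ru',z)\le(1-1/k)F(Ru,z)+(\tau-\delta e^{-L})/k.$$
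Initially $F-\tau\le6D+2$. After $3kL$ acceptances, $F(Ru,z)\le\tau$.

*Rejections.* The acceptance test fails on a halfspace containing $y$, which has measure at least $1/3$. Wherever it fails and $|\chi|\ge2E$, we have $\psi\ge1$. That set has measure at least $1/5$. So each rejection multiplies $\int_Pe^{-\Psi}$ by at most $0.9$.

Suppose some $w\in P$ had $\psi_t(w)\le0$ for all $T_0$ rejections. Each $\psi_t$ is convex and at most $e^{O(L)}$. All of them would thus be at most $0.01$ on $w+e^{-O(L)}(P-w)$. This would give $e^{-0.01T_0-O(kL)}\le0.9^{T_0}$, which is false for large $C'$.

By the minimax theorem, some mixture of the $\psi_t$ is therefore nonnegative on $P$. Step 7 only has to solve a linear program of size $\tilde O(k^{O(1)})$ to additive accuracy 1.

*The returned trace.* For typical $w\in K_\tau$, Lemma 4 and (7) give
$$\delta c\,\psi(w)\le-G(w)+2\delta U(w)+(1+9\delta)c\le-(1-\kappa/5)G(w)+(1+9\delta)c.\tag{8}$$
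In particular, $\psi(w)\le2/\delta$.

We show by induction that every $w\in K_\tau$ is typical in every iteration. The earlier iterations give $\Psi(w)\le2T_0/\delta$. Let $t=1/(2T_0/\delta+2k)$, draw $v\sim\nu$, and set $v'=(1-t)v+tw$. Since $\Psi$ is convex and nonnegative, $\Psi(v')\le\Psi(v)+t\Psi(w)$. The density of $v'$ is thus at most $(1-t)^{-k}e^{t\Psi(w)}\nu\le e\,\nu$. For any linear $h$, the triangle inequality gives $t|h(w)|\le(1+\sqrt e)\|h\|_\nu$. So $w$ is typical, provided $\Omega\ge3/t$.

Now average (8) with weights $\lambda_t/(\delta c_t)$, and use $\sum_t\lambda_t\psi_t\ge-1$. On $K_\tau$, the returned trace satisfies
$$(1-\kappa/5)(\tau-p\cdot Rw)\le(1+10\delta)\,b\cdot z.$$
As $10\delta\le\kappa/2$, this implies (5).

There are $O(kL)$ iterations, so the time bound follows from Lemmas 3 and 4 and Facts 1 and 3. □

## 6. NLAL Algorithm

### 6.1. Minimizing the Dual

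We now lower $\tau$ toward $f^*$ while preserving (4). After each decrease, we raise every tolerance until it is large or some trace puts substantial weight on it. This selective growth resembles algorithms for packing programs (Young, 2001).

Each call to SEARCH below uses the current $A$ and $u_0=w$. We write $z_I$ for $z$ with its entries outside $I$ set to zero.

> **Algorithm 2: Dual minimization to accuracy $\epsilon_1$**
>
> 1. Set $z=\mathbf 1$, $\tau=3D+1$ and $\tau_0=-1$. Choose any $w\in\Delta$, and let $A$ be any policy's advantage matrix.
> 2. Let $d=\tau-\tau_0$. If $d\le\epsilon_1$, **return** $w$.
> 3. Call SEARCH with $(z/4,\ \tau-d/4)$. If it returns a trace, set $\tau_0=\tau-d/2$ and go to Step 2.
> 4. If it returns $u$, set $(w,z,\tau)=(u,\ z/4,\ \tau-d/4)$. Unmark all pairs.
> 5. Mark every $j$ with $z_j\ge1/2$. If all pairs are marked, go to Step 6. Otherwise call SEARCH with $(z^+,\tau)$, where $z^+=\min\{(1+\kappa)z,\mathbf 1\}$, update as follows, and repeat this step.
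>    - (a) If it returns $u$, set $(w,z)=(u,z^+)$.
>    - (b) If it returns $(p,b)$, record $p/(b\cdot z)$. Mark every $j$ with $b_jz_j\ge\kappa\,b\cdot z/n$. Let $I$ be the unmarked pairs, and set $z=(1-32\kappa)z+\eta z_I$.
> 6. Let $x$ be the sum of the vectors recorded since Step 4. If $x\ne0$, normalize it at each state, and let $A$ be the resulting policy's advantage matrix. Go to Step 2.

**Theorem 3.** *Let $\epsilon_1=\epsilon_0^2/(8Dn)$. W.h.p., Algorithm 2 returns $w$ with $f(Rw)\le f^*+\epsilon_1$, in time $\tilde O(km+k^{O(1)})$.*

*Proof.* We show that at every visit to Step 2,
$$\tau_0\le f^*,\qquad F(Rw,z)\le\tau,\qquad \|Av\|_z\le\Phi n/8\ \text{ for all }v\in K_\tau.\tag{9}$$
These hold initially, and the first two imply the claimed accuracy. Call the work between two visits a *phase*. Each phase multiplies $d$ by at most $3/4$, so there are $O(\log(D/\epsilon_1))$ phases.

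*The lower bound stays valid.* Suppose $f^*\le\tau-d/2$. Let $v$ be the midpoint of $w$ and a minimizer of $f(R\,\cdot)$. Joint convexity gives $F(Rv,z/2)\le\tau-d/4$. So $v\in K_{\tau-d/4}$, and every trace has
$$\tau-d/4-p\cdot Rv\ge b\cdot z/2>(1+\kappa)\,b\cdot z/4.$$
Step 3 therefore cannot return a trace.

*Step 5(b) preserves $F(Rw,z)\le\tau$.* By (5), the returned trace satisfies
$$\tau-p\cdot Rv\le(1+3\kappa)\,b\cdot z\qquad\text{for all }v\in K_\tau.\tag{10}$$
This applies to $v=w$. Also $b\cdot z_I\le\kappa\,b\cdot z$. Put
$$z^1=(1+4\kappa)z-\eta z_I,\qquad z^2=(1-32\kappa)z+\eta z_I.$$
Let $b^1,b^2$ come from the greedy traces for $(Rw,z^1)$ and $(Rw,z^2)$. By (10),
$$F(Rw,z^1)\ge p\cdot Rw+b\cdot z^1\ge\tau\ge F(Rw,z).$$
Since $b^1$ is a subgradient at $z^1$, it follows that $b^1\cdot(z^1-z)\ge0$. That is, $\eta\,b^1\cdot z_I\le4\kappa\,b^1\cdot z$.

Apply Theorem 1 with $t=3\eta$, comparing each of $z^1,z^2$ with $z$. We obtain $b_j^1\le e\,b_j^2+3\zeta$ and $b_j^2\le e\,b_j^1+3\zeta$. Consequently,
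$$\eta\,b^2\cdot z_I\le4e^2\kappa\,b^2\cdot z+4n\zeta\le32\kappa\,b^2\cdot z.$$
Thus $F(Rw,z^2)\le F(Rw,z)+b^2\cdot(z^2-z)\le\tau$.

*Each phase is short.* An unmarked tolerance grows by a factor $1+\kappa$ in Step 5(a), and by at least $1+\eta/2$ in Step 5(b). It starts at $e^{-L}$ or more, and is marked on reaching $1/2$. A phase therefore executes 5(a) at most $2L/\kappa$ times and 5(b) at most $4L/\eta$ times.

Since $32\kappa\cdot4L/\eta=1/2$, no tolerance falls by more than a factor 2 over any stretch of Step 5. Over a whole phase, none falls by more than a factor 8. Hence (9) implies (4) for every call in the phase. The bound on the number of phases also keeps $z\ge e^{-L}\mathbf 1$.

*Step 6 restores the norm bound.* Let $v\in K_\tau$. A pair marked for its size still has $z_j\ge1/4$, so it contributes at most 8 to $\|Av\|_z$. A pair marked in Step 5(b) has $x_jz_j\ge\kappa/(6n)$, because $p\ge b/3$ and $z_j$ has since at most halved.

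The vector $x$ is a multiple of a flow. Lemma 2 and (10) give
$$\sum_jx_j|A_jv|\le2D(1+3\kappa)\frac{4L}{\eta}\le\frac{16DL}{\eta}.$$
Therefore $\|Av\|_z\le8n+96DLn/(\eta\kappa)=\Phi n/8$.

In total there are $\tilde O(1)$ calls to SEARCH. Each advantage matrix costs $O(km)$. □

### 6.2. Recovering a Policy

Good weights do not by themselves give a good policy, because ties between actions must be resolved correctly. A small random perturbation makes ties rare, in the manner of isolation arguments (Klivans & Spielman, 2001).

> **Algorithm 3: NLAL**
>
> 1. Build the layered problem of Lemma 1.
> 2. For each pair $j$, draw an independent uniform number in $[0,\epsilon_0/D]$ and add it to every entry of row $j$ of $R$.
> 3. Compute $w$ by Algorithm 2. Compute the optimal action values and a deterministic optimal policy $\pi_w$ for $Rw$.
> 4. Call a state *tied* if its two action values differ by at most $\lambda=\epsilon_0/(8Dn)$.
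> 5. Maximize $\min_i(R^\top x)_i$, within $\epsilon_0$, over policies that agree with $\pi_w$ at all untied states.
> 6. **Return** the stationary policy $\pi^A$ given by Lemma 1.

**Theorem 4 (main result).** *Let $\epsilon\in(0,1/2)$. With probability at least $9/10$, NLAL returns a stationary policy satisfying (1). In that case, if the expert estimates are $\epsilon$-good,*
$$V(\pi^A)\ge V(\pi^E)+v^*-3\epsilon.$$
*Its running time is*
$$\big(kN+k^{O(1)}\big)\Big(H\log\frac{kNH}{\epsilon}\Big)^{O(1)},$$
*where both exponents are absolute constants.*

*Proof.* *Few states are tied.* Fix $v\in\Delta$, and reveal the perturbations state by state, from the last layer to the first. Conditional on those already revealed, a state's optimal action values for $Rv$ are within $2\lambda$ with probability at most $4\lambda D/\epsilon_0=1/(2n)$. The probability that this occurs at $t$ or more states is thus at most $2^{-t}$.

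Optimal action values are 1-Lipschitz in $v$ for the $\ell_1$ norm. Take a union bound over a $\lambda/2$-net of $\Delta$, which has size $e^{O(kL)}$. With probability $0.99$, every $w\in\Delta$ has only $O(kL)$ tied states.

*The restriction loses little.* Let $x^*$ solve the perturbed layered problem. With optimal values taken for $Rw$, identity (2) gives
$$\sum_{s,a}x^*_{sa}(V^*_s-Q^*_{sa})=f(Rw)-x^*\cdot Rw\le\epsilon_1=\epsilon_0\lambda.$$
So the policy of $x^*$ departs from $\pi_w$ at an untied state with probability at most $\epsilon_0$. Forbidding these departures changes each basis value by at most $2\epsilon_0$. Step 5 loses at most another $\epsilon_0$, and so does removing the perturbation. Lemma 1 now gives (1).

*Step 5 is a small linear program.* Let $x^0$ be the flow of $\pi_w$. For a tied state $s$, let $e^s$ be the change in the flow starting from $s$ caused by taking the other action there and then following $\pi_w$. The permitted flows are the vectors $x^0+\sum_sy_se^s$ whose entries at tied states are nonnegative. Nonnegativity elsewhere follows layer by layer from conservation.

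Each $e^s$ takes one forward pass, and $R^\top e^s$ is a row of the advantage matrix of $\pi_w$. So in time $\tilde O(km)$ we obtain a program with $O(kL)$ variables and constraints, and bounded coefficients.

Solve it with objective and constraint errors at most $e^{-L}$, and normalize the positive parts at tied states. By induction, this changes the flow in each layer by at most twice the total negative mass at tied states. The loss is $O(ne^{-L})\le\epsilon_0$.

Theorem 3 and Lemma 1 give the running time. □

To reduce the failure probability to $\rho$, run NLAL $O(\log(1/\rho))$ times with accuracy $\epsilon/3$, stopping any run that exceeds its time bound. Evaluate the outputs within $\epsilon/3$ by value iteration, and keep the best.

## 7. A Lower Bound

**Theorem 5.** *For every $\gamma$ and every $\epsilon<1/(2k|\mathcal S|)$, an algorithm that is given the expert's basis values and achieves (1) with probability $2/3$ must read $\Omega(k|\mathcal S||\mathcal A|)$ reward entries in the worst case. This holds even when $N=|\mathcal S||\mathcal A|$.*

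*Proof.* Let every action be a self-loop, and let $\alpha$ be uniform. Each state has one uniformly random *clean* action with zero rewards. Every other action has reward $-1$ in one independent, uniformly random basis function, and zero in the rest. The expert takes clean actions, so its basis values and $B^*$ are zero. Summing (1) over $i$ shows that the output must put more than half its mass on the clean action at every state.

Suppose the algorithm reads at most $10^{-4}k|\mathcal S||\mathcal A|$ entries. At some fixed state $s$, it reads at most $q=k|\mathcal A|/100$ entries with probability at least $0.99$. Stop it if it tries to exceed this number.

Now also give the clean action at $s$ a randomly placed $-1$. The run changes only if it reads this entry. The modified run is independent of which action was clean.

The expected number of negative entries it finds at $s$ is at most $4q/k$. Indeed, at most $2q/k$ actions receive more than $k/2$ reads, and each of an action's first $k/2$ reads discovers its negative entry with probability at most $2/k$. So the modified run finds the added entry with probability at most $0.04$. It puts more than half its mass on that action with probability at most $1/2$. The original success probability is therefore at most $0.55$. □

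## 8. Conclusion and Future Work

For a fixed discount, sparse transitions and $|\mathcal S||\mathcal A|\ge k^{O(1)}$, Theorems 4 and 5 determine the cost of solving LPAL's program to high accuracy. It is $k|\mathcal S||\mathcal A|$, up to logarithmic factors.

The improvement is asymptotic. The exponents of the horizon, the logarithm and the additive term are large, and we have not implemented the algorithm. When an average action has $k$ or more successors, our bound does not improve on cutting planes. We leave open whether $kN$ can be replaced by $N+k|\mathcal S||\mathcal A|$, and whether the dependence on the horizon can be made logarithmic.

## 9. Appendix

Here we prove Lemma 4. Split $A=A^{\rm h}+A^{\rm l}$ into its heavy and light rows. Since $\Gamma R=\Gamma A$, the $j$th advantage is $h_j+l_j$, where
$$h_j(w)=(\Gamma A^{\rm h}w)_j,\qquad l_j(w)=(\Gamma A^{\rm l}w)_j.$$
The matrix $A^{\rm h}$ has at most $n$ nonzero entries. In time $O(m+k)$ we can therefore evaluate all $h_j$ at one point, or form any one linear combination of them. The light part is estimated using a sample size $q$, chosen at the end.

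**Light advantages.** Put $Z^\pm=\Gamma^\pm z$ and $Z=Z^++Z^-$. By (6), $|l_j|\le MZ_j$ on $P$. By Lemma 2, $\sum_jp_jZ_j\le2Dc$.

We can draw a pair $i$ with probability $\Gamma^+_{ji}z_i/Z^+_j$ by a random walk. At $j$, stop with probability $z_j/Z_j^+$, and move to a next pair $j'$ with probability $\Pr(j'\mid j)Z^+_{j'}/Z^+_j$. Starting from the state of $j$, with its actions reweighted by $Z^+$, handles $\Gamma^-$. After $O(m)$ preprocessing, a walk takes time $\tilde O(1)$.

The linear function $Z^\pm_jA^{\rm l}_i/z_i$ is unbiased for row $j$ of $\Gamma^\pm A^{\rm l}$, and is bounded by $MZ_j^\pm$ on $P$. Averaging $q$ walks of each kind gives $\hat l_j$ with
$$|\hat l_j|\le MZ_j\ \text{ on }P,\qquad \mathbb E\|\hat l_j-l_j\|_\nu\le MZ_j/\sqrt q.$$
For the analysis, imagine drawing $\hat l_j$ for every $j$. The algorithm draws only those it uses. The error $e_1=\sum_jp_j\|\hat l_j-l_j\|_\nu$ has expectation at most $2DMc/\sqrt q$.

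**The function $\hat G$.** Let $p^0$ be the flow of the policy that defines $A$. The vector $R^\top p^0$ is computed once per call to SEARCH. By (2),
$$G(w)=\tau-p^0\cdot Rw-p\cdot A^{\rm h}w-p\cdot A^{\rm l}w.$$
Compute all but the last term exactly. Estimate the last by averaging $(p\cdot z)A^{\rm l}_iw/z_i$ over $q$ pairs drawn with probability proportional to $p_iz_i$. The error $e_2=\|\hat G-G\|_\nu$ has expectation at most $Mc/\sqrt q$.

**The function $\chi$.** Draw $w_1,\dots,w_L$ from $\nu$, and put $\mu_j=\max_i|h_j(w_i)|$. W.h.p. all these points are typical. By Fact 2, $\mu_j\ge c_0\|h_j\|_\nu$ for all $j$, except with probability $n10^{-L}$. Assume both events hold.

Let $\Theta=\max_i\sum_jp_j|h_j(w_i)|$, attained at the sample $\bar w$. Define
$$\chi=\frac1{2DM}\sum_jp_j\operatorname{sign}(h_j(\bar w))\,h_j,\qquad E=\frac{c_0\Theta}{4DM\Omega}.$$
On $P$ we have $\sum_jp_j|h_j|\le U+2DMc$, so $|\chi|\le U+c$. Since $\bar w$ is typical, $\|\chi\|_\nu\ge\Theta/(2DM\Omega)=2E/c_0$. Fact 2 now proves (c).

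**The function $\phi$.** Let $\hat a_j=h_j+\hat l_j$, $\sigma_j=\operatorname{sign}(\hat a_j(y))$ and $\phi_0=\sum_jp_j\sigma_j\hat a_j$. For typical $w$,
$$\phi_0(w)\le U(w)+\Omega e_1,\qquad \phi_0(y)\ge U(y)-\Omega e_1.\tag{11}$$
Set $\omega_j=\mu_j+MZ_j$. Then
$$\|\hat a_j\|_\nu\le\omega_j/c_0,\qquad p\cdot\omega\le L\Theta+2DMc.$$
Draw $q$ pairs with probability proportional to $p_j\omega_j$. Let $\phi$ be the average of $(p\cdot\omega)\sigma_j\hat a_j/\omega_j$ over these draws. Conditional on the $\hat l_j$, this is unbiased for $\phi_0$. So $e_3=\|\phi-\phi_0\|_\nu$ has expectation at most $(L\Theta+2DMc)/(c_0\sqrt q)$.

**The sample size.** The quantities $M$, $\Omega$ and $1/\delta$ are polynomial in $k,D,L$, and $\Theta$ is such a polynomial times $E$. By Markov's inequality, some $q$ polynomial in $k,D,L$ ensures, w.h.p.,
$$\Omega e_2\le\delta c,\qquad\Omega(e_1+e_3)\le c+E.$$
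The first inequality gives (a). The second, together with (11), gives (b).

The computation evaluates the $h_j$ at $L+1$ points, forms two linear combinations of them, and runs $O(q^2)$ walks. It takes time $\tilde O(m+k^{O(1)})$. Finally, $\omega_j\ge z_j\ge e^{-L}$, so all coefficients are bounded by $e^{O(L)}$. □
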